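\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\xr}{x_{\mathrm{reset}}}
\newcommand{\oW}{\overline{W}}
\newcommand{\uW}{\underline{W}}

\title{The Shape of Temptation: Reputation without Persistent Identity at Arbitrary Update Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that can discard its identity weighs the fees its reputation will earn against the funds that reputation lets it steal. Gatta, Naviglio and Tarantelli measure this trade-off by a temptation function. They give sufficient conditions for it to be monotone in reputation, which require either Lipschitz bounds or sufficiently slow updating.

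We study arbitrary update rates. Suppose that misconduct forces a restart, the opportunity cost of staking is linear, and the maturity of a record evolves independently of its score. Then temptation is single-peaked in the score, for all payoff parameters and restart states, if and only if next period's volume is convex in current volume at each maturity and effort. Cobb--Douglas demand always qualifies, so the scores at which the agent cheats form an interval, which can be interior. Under the same assumptions we give necessary and sufficient conditions for temptation to be monotone on an invariant rectangle whatever the agent's effort cost, re-entry cost and restart state. They are four closed-form inequalities for a power specification that includes the baseline of the original paper.

We also strengthen both of the earlier sufficient conditions. Finally, suppose a cheater keeps its identity. For a fully mature agent with linear demand and feedback, whose net loot exceeds one period's net fee, temptation is non-decreasing for all effort and re-entry costs exactly when the discount factor times the persistence of the score is at most $1/2$.
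\end{abstract}

\section{Introduction}

Clients entrust more business to providers with better records. A good record is therefore an asset, and the fear of losing it can keep a provider honest. The same record also raises the amount that the provider can walk away with. The second effect matters most where names are cheap, as in permissionless markets for autonomous AI agents, because a cheater can return under a new one.

\citet{gnt}, henceforth GNT, turn this conflict into a dynamic program. An agent has a score $F$ and a maturity $M$, updated at rates $\lambda$ and $\rho$. In each period it either serves its clients, at an effort level of its choice, or appropriates their funds. The \emph{temptation} $\Delta(F,M)$ is the value of the second option minus that of the first. The central results of GNT are two sufficient conditions for $\Delta$ to be monotone. One needs Lipschitz demand, which excludes the Cobb--Douglas specification of their own experiments. The other needs $\lambda$ and $\rho$ to lie below unspecified bounds. Their computations show that monotonicity does break down at larger rates. This leaves a question open:

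\begin{quote}
\emph{When reputation moves at an arbitrary speed, exactly when is temptation monotone, and what does it look like when it is not?}
\end{quote}

Our two main results concern identity reset, with a linear opportunity cost of staking and a maturity signal that does not depend on the score. GNT impose the last two restrictions in their numerical work and in their analysis of effort.

The first result, Proposition~\ref{prop:shape}, describes the shape of temptation. We measure the score by the volume it attracts. On that scale, temptation is concave for all payoff parameters and restart states if and only if next period's volume is convex. The same condition is necessary and sufficient for the cheating scores always to form an interval. Cobb--Douglas demand satisfies it at all update rates. Temptation can then only rise, fall, or rise and then fall with the score.

The second result, Proposition~\ref{prop:mono}, concerns monotonicity. A protocol observes neither the effort cost of a pseudonymous agent nor the terms on which it can return. We therefore ask when temptation is monotone for every such agent. On invariant rectangles of states, the exact answer compares the ratio of net fee to net loot with a depreciation rate of reputation. The single zero-update threshold of GNT splits into four, which Corollary~\ref{cor:cd} computes for a power specification.

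After a discussion of earlier work, Section~\ref{sec:model} sets out the model, and Sections~\ref{sec:shape} and~\ref{sec:mono} contain the main results. Section~\ref{sec:small} strengthens the small-update result of GNT. Section~\ref{sec:same} extends their Lipschitz condition and finds an exact threshold in a linear case where the identity survives. Section~\ref{sec:num} evaluates our thresholds, and Section~\ref{sec:conc} lists what remains open. Notation is collected in Appendix~\ref{app:symbols} and proofs in Appendix~\ref{app:proofs}.

\subsection{Related Literature}

The view of reputation as a stream of rents goes back to \citet{klein} and \citet{shapiro}, and \citet{friedman} show how cheap names erode it. \citet{liu} obtain equilibria in which trust is built up and then exploited. \citet{fan} study exponentially smoothed ratings, and \citet{aperjis} relate truthfulness to the rating window and the shape of the reputation premium.

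The closest work is GNT, to whom the model and the temptation function are due. Two later papers treat neighboring questions. \citet{choly} give an identity price that deters re-entry by agents that never deliver, but their condition does not cover an agent that earns a record and then defects. \citet{arcaklioglu} manage an exponentially weighted score under a long-run average criterion, without identity reset.

Our tools are classical. Propagating a closed convex cone of functions through a Bellman operator is the method of \citet{smith}. That a linear stopping reward and a convex continuation value give a convex stopping set is familiar from partially observed control \citep{lovejoy}. We compare curvatures as in \citet{pratt}. Deriving thresholds from a monotone one-period gain is standard in optimal stopping \citep{chow,dixit}, and \citet{avrachenkov} give recent sufficient conditions for thresholds in restart problems. What we add is the observation that volume is the right scale in this model, the converse implications, and the exact thresholds.

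\section{Model Environment}
\label{sec:model}

\subsection{States, Transitions and Payoffs}

The state is $x=(F,M)\in\X=[0,1]^2$, ordered componentwise by $\preceq$. We write $\X_+=(0,1]^2$. The state attracts a volume $v(x)$, and $\bar v=v(1,1)$. Honest service with effort $q\in[0,1]$ leads to
\[
T_q(F,M)=\big((1-\lambda)F+\lambda s(q),\ (1-\rho)M+\rho\,\sigma(F,M)\big),\qquad \lambda,\rho\in[0,1).
\]
Deviation leads to $R(x)$. The two leading mechanisms are
\[
R^{new}(x)=\xr\in\X,\qquad R^{same}(F,M)=\big((1-\lambda)F+\lambda s^{dev},\ (1-\rho)M+\rho\,\sigma(F,M)\big).
\]
Per unit of volume, $f$ is the fee, $\theta$ the amount that can be stolen, and $\kappa^S$ the stake. The opportunity cost of staking is $c^o$. Put
\[
b=\theta-\kappa^S,\qquad g(y)=fy-c^o(\kappa^Sy).
\]
Honest service pays $g(v(x))-c(q)$. Deviation pays $b\,v(x)-\kappa^R$.

\begin{assumption}[Primitives]\label{ass:1}
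The functions $v:\X\to\mathbb R_+$ and $\sigma:\X\to[0,1]$ are continuous, and non-decreasing and concave in each variable. On $\X_+$ they are $C^2$ with non-negative mixed derivatives, and $\partial_Fv,\partial_Mv>0$. Also $v(0,M)=v(F,0)=\sigma(F,0)=0$.

The feedback $s:[0,1]\to[0,1]$ is continuous, strictly increasing and concave. The map $R$ is continuous and order-preserving. The effort cost $c:[0,1]\to\mathbb R_+$ is continuous, increasing and strictly convex. The cost $c^o$ is non-decreasing and convex with slope below $f$, and $c(0)=c^o(0)=0$. Finally, $0<f<\theta\le1$, $0\le\kappa^S<\theta$ and $\kappa^R\ge0$.
\end{assumption}

These are the standing assumptions of GNT, with two points made explicit. The first derivatives of $v$ are strictly positive, as their small-update proof requires. The cost $c$ has range $\mathbb R_+$, as in their table of symbols. Several results use a further restriction.

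\begin{assumption}[Decoupled maturity and linear opportunity cost]\label{ass:2}
$\sigma=\sigma(M)$, and $c^o(y)=ay$ with $0\le a<f$.
\end{assumption}

Under Assumption~\ref{ass:2}, $g(y)=\varphi y$ with $\varphi=f-a\kappa^S>0$. We then write $m(M)=(1-\rho)M+\rho\sigma(M)$ and define the \emph{fee-to-loot ratio}
\[
r=\frac{\varphi}{b}=\frac{f-a\kappa^S}{\theta-\kappa^S}.
\]

\subsection{Value Function and Temptation}

With discount factor $\beta\in(0,1)$, the value function solves $V=\max\{V^{dev},V^{cont}\}$, where
\[
V^{dev}=bv-\kappa^R+\beta\,V\circ R,\qquad V^{cont}=g(v)+\max_{q\in[0,1]}\{\beta\,V\circ T_q-c(q)\}.
\]
The associated Bellman operator $\mathcal B$ is a $\beta$-contraction on $C(\X)$. Hence $V$ is unique and belongs to every non-empty closed set that $\mathcal B$ preserves. In particular, as GNT show, $V$ is non-negative and non-decreasing. The temptation and the deviation region are
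\[
\Delta=V^{dev}-V^{cont},\qquad \D=\{x:\Delta(x)\ge0\}.
\]

Under $R^{new}$ we call $(c,\kappa^R,\xr)$ the agent's \emph{type}. Then $V^{dev}=bv+K$, where $K=\beta V(\xr)-\kappa^R$ is the net value of re-entry. The state-dependent part of the loss from postponing a deviation by one period is
\[
\psi_q=bv-g(v)-\beta b\,v\circ T_q .
\]
A \emph{plan} $\pi$ consists of an integer $\tau\ge1$ and efforts $q_0,\dots,q_{\tau-1}$. From $x_0=x$ it generates $x_{t+1}=T_{q_t}(x_t)$.

\begin{lemma}[Delay representation]\label{lem:plan}
Under Assumption~\ref{ass:1} and $R^{new}$, $\Delta=\inf_\pi\Delta_\pi$, where
\begin{align}
\Delta_\pi(x)&=bv(x)-\sum_{t<\tau}\beta^t\big[g(v(x_t))-c(q_t)\big]-\beta^\tau b\,v(x_\tau)+(1-\beta^\tau)K \label{eq:plan1}\\
&=\sum_{t<\tau}\beta^t\big[\psi_{q_t}(x_t)+c(q_t)+(1-\beta)K\big].\label{eq:plan2}
\end{align}
\end{lemma}

Appendix~\ref{app:model} gives the short proof.

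\section{The Shape of Temptation}
\label{sec:shape}

An \emph{$F$-line} is a set $[0,1]\times\{M\}$ with $M>0$. An \emph{$M$-line} is a set $\{F\}\times[0,1]$ with $F>0$. On any line $v$ is continuous and strictly increasing, so every function on the line can be regarded as a function of $v$. By \emph{single-peaked} we mean quasi-concave.

\begin{proposition}[Concavity in volume]\label{prop:shape}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, with $R=R^{new}$. Fix $v,\sigma,s,\lambda,\rho$ and a coordinate $i\in\{F,M\}$. The following are equivalent, where (b)--(d) are required for all admissible $\beta,\theta,f,a,\kappa^S$ and all types.
\begin{enumerate}
\item[(a)] For every $q$, $v\circ T_q$ is a convex function of $v$ on every $i$-line.
\item[(b)] $\Delta$ is a concave function of $v$ on every $i$-line.
\item[(c)] $\Delta$ is single-peaked on every $i$-line.
\item[(d)] $\D$ meets every $i$-line in an interval, possibly empty.
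\end{enumerate}
\end{proposition}

For separable demand, condition (a) reduces to a test on one function.

\begin{corollary}[Demand criterion]\label{cor:demand}
In the setting of Proposition~\ref{prop:shape}, let $v=u(F)w(M)$ and $A=-u''/u'$. Properties (a)--(d) hold for $i=F$ and all $\sigma,s,\lambda,\rho$ if and only if, on $(0,1)$,
\begin{equation}\label{eq:curv}
F\,A(F)\ \text{is non-decreasing}\qquad\text{and}\qquad(1-F)\,A(F)\ \text{is non-increasing}.
\end{equation}
This holds for $u=F^\eta$ with $0<\eta\le1$, and for $\log(1+kF)$, $1-e^{-kF}$ and $F/(k+F)$ with $k>0$.
\end{corollary}

Both statements, and the example below, are proved in Appendix~\ref{app:shape}.

\begin{remark}
The loot is linear in current volume. Under (a), the value of any fixed honest plan is convex in current volume, and optimizing over plans preserves convexity. At each maturity, two thresholds therefore describe the decision to cheat. In particular, the non-monotonicity in $F$ that can arise under $R^{new}$ in the baseline specification of GNT is always a single hump.

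Under \eqref{eq:curv}, properties (b)--(d) for $i=F$ do not depend on the mean-field treatment of feedback. The proof also covers a random rating in $[0,1]$ whose law depends weakly continuously on $q$.
\end{remark}

Both thresholds can be interior, even when the reset erases the score completely.

\begin{example}[Cheating at intermediate scores]\label{ex:band}
Take $v=\sqrt{FM}$, $\sigma=\sqrt M$, $s=\sqrt q$, $\beta=0.9$, $\theta=0.7$, $f=0.1$, $\kappa^S=\kappa^R=0$ and $\xr=(0,1)$. Let $0<\lambda\le10^{-4}$ and $c(q)=\sqrt\lambda\,q^2/20$. Then $\{F:(F,1)\in\D\}=[F_-,F_+]$ with $0<F_-<F_+<1$.
\end{example}

Here a newcomer serves honestly because it has too little to steal, and a top-rated agent does so because it has too much to lose. Only the agents in between cheat. This occurs at arbitrarily small $\lambda>0$, although the zero-update model with linear opportunity cost has only one threshold.

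\section{Monotonicity at Arbitrary Update Rates}
\label{sec:mono}

Throughout this section $R=R^{new}$. The proofs are in Appendix~\ref{app:mono}.

\subsection{Necessary and Sufficient Conditions}

We begin with a criterion that allows $\sigma$ to depend on $F$ and $c^o$ to be nonlinear.

\begin{proposition}[One-period criterion]\label{prop:onestep}
Let Assumption~\ref{ass:1} hold, and let $Y\subset\X$ satisfy $T_q(Y)\subset Y$ for all $q$. If every $\psi_q$ is non-decreasing on $(Y,\preceq)$, then $\Delta$ is non-decreasing on $Y$ for every type. The converse holds if $g(y)\le by$ on $[0,\bar v]$. The same statements hold with ``non-increasing'' throughout.
\end{proposition}

Under Assumption~\ref{ass:2} the two coordinates can be treated separately, and a single effort level decides each case. For $x\in\X_+$ and $i\in\{F,M\}$, define the \emph{depreciation rate}
\[
\delta_i(x,e)=1-\beta\,\frac{\partial_i(v\circ T_e)(x)}{\partial_iv(x)} .
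\]
It is the share of the marginal volume created by coordinate $i$ that is lost, in present value, over one period at effort $e$. It may be negative.

\begin{proposition}[Exact monotonicity]\label{prop:mono}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and consider one row of the table below. Let $Y\subset\X_+$ be a product of intervals with positive length in the coordinate concerned. If $\Delta$ has the stated property on $Y$ for every type, the condition holds. Conversely, if $T_e(Y)\subset Y$ and the condition holds, $\Delta$ has the property on $Y$ for every type.
\begin{center}\upshape
\begin{tabular}{clcl}
\toprule
&Property of $\Delta$&$e$&Condition\\
\midrule
$(F{\uparrow})$&non-decreasing in $F$&$0$&$r\le\inf_Y\delta_F(\cdot,0)$\\
$(F{\downarrow})$&non-increasing in $F$&$1$&$r\ge\sup_Y\delta_F(\cdot,1)$\\
$(M{\uparrow})$&non-decreasing in $M$&$1$&$r\le\inf_Y\delta_M(\cdot,1)$\\
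$(M{\downarrow})$&non-increasing in $M$&$0$&$r\ge\sup_Y\delta_M(\cdot,0)$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

\begin{remark}
If $s(1)=1$ and $\sigma(\bar M)\ge\bar M$, the box $[\bar F,1]\times[\bar M,1]$ is invariant under $T_1$, and the strip $(0,1]\times[\bar M,1]$ under $T_0$. At $\lambda=\rho=0$ all depreciation rates equal $1-\beta$. The table then reduces to the sign of $(\theta-\kappa^S)(1-\beta)-f+a\kappa^S$, the quantity identified by GNT.
\end{remark}

\subsection{Closed-form Thresholds}

\begin{corollary}[Cobb--Douglas thresholds]\label{cor:cd}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold with $v=F^\eta M^\zeta$, $\sigma=M^\alpha$, $s(0)=0$ and $s(1)=1$, where $\eta,\zeta,\alpha\in(0,1]$ and $\alpha+\zeta\ge1$. For $\bar F,\bar M\in(0,1)$ put
\[
P=1-\lambda+\lambda/\bar F,\qquad G=1-\rho+\rho\bar M^{\alpha-1},\qquad H=1-\rho+\alpha\rho\bar M^{\alpha-1}.
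\]
For all $\lambda,\rho\in[0,1)$, each property holds on $[\bar F,1]\times[\bar M,1]$ for every type if and only if the corresponding inequality does:
\begin{align*}
(F{\uparrow}):\quad&r\le1-\beta(1-\lambda)^\eta G^\zeta, &
(F{\downarrow}):\quad&r\ge1-\beta(1-\lambda)P^{\eta-1},\\
(M{\uparrow}):\quad&r\le1-\beta P^\eta G^{\zeta-1}H, &
(M{\downarrow}):\quad&r\ge1-\beta(1-\lambda)^\eta(1-\rho+\alpha\rho).
\end{align*}
The inequalities $(F{\uparrow})$ and $(M{\downarrow})$ remain necessary when $\xr$ is any fixed state and only $c$ and $\kappa^R$ vary.
\end{corollary}

\begin{remark}[Scope]
The conditions are exact for the population of types. A particular agent may have monotone temptation when they fail. For $(F{\downarrow})$ and $(M{\uparrow})$, our proof of necessity uses an agent that restarts with an established identity, for instance one drawn from a stock of accounts it controls. We do not claim that these two bounds are sharp for a fixed low restart state.
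\end{remark}

\begin{remark}[Staking]
Since $a\theta<f$, the ratio $r$ is strictly increasing in $\kappa^S$. Let $\delta$ be the larger of the right-hand sides of $(F{\downarrow})$ and $(M{\downarrow})$. The smallest stake that makes temptation non-increasing in both coordinates on the box, for every type, is zero if $\delta\le f/\theta$. Otherwise it is
\[
\kappa^S=\frac{\delta\theta-f}{\delta-a}.
\]
\end{remark}

\begin{remark}[Score and maturity differ]
If $\rho>0$ and $\alpha<1$, the proof of Corollary~\ref{cor:cd} shows that $v\circ T_q$ is strictly concave in $v$ on $M$-lines. By Proposition~\ref{prop:shape}, the cheating maturities then fail to form an interval for some payoff parameters and types. The cheating scores always form one.
\end{remark}

\section{Small-update Regime}
\label{sec:small}

The small-update result of GNT is stated for a simplified temptation function. It compares states in which one coordinate differs by a fixed factor $\bar\delta<1$ or more, and its bounds on $\lambda,\rho$ may depend on $\bar\delta$ and on the type. The next result concerns $\Delta$ itself, needs no separation between the states, and is uniform over types. It does not use Assumption~\ref{ass:2}. Let $\underline g$ and $\overline g$ be the infimum and supremum of the slopes of $g$ on $[0,\bar v]$.

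\begin{proposition}[Uniform small-update monotonicity]\label{prop:small}
Let Assumption~\ref{ass:1} hold, with $R=R^{new}$. For all $\xi>0$ and $\bar F,\bar M\in(0,1)$ there is $\varepsilon>0$, independent of the type, with the following property. If $\lambda,\rho\le\varepsilon$, $x'\in[\bar F,1]\times[\bar M,1]$ and $x\in\X$ with $x\preceq x'$, then
\begin{align*}
b(1-\beta)-\overline g\ge\xi\quad&\Longrightarrow\quad\Delta(x')-\Delta(x)\ge\tfrac\xi2\,[v(x')-v(x)],\\
b(1-\beta)-\underline g\le-\xi\quad&\Longrightarrow\quad\Delta(x')-\Delta(x)\le-\tfrac\xi2\,[v(x')-v(x)].
\end{align*}
\end{proposition}

Appendix~\ref{app:small} has the proof. Since $f-\kappa^S\le\underline g\le\overline g\le f$, the hypotheses follow from those of GNT, namely $b(1-\beta)-f\ge\xi$ and $b(1-\beta)-f+\kappa^S\le-\xi$. With linear opportunity cost they coincide with the sharpened hypotheses of GNT.

\section{Post-deviation Mechanisms}
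\label{sec:same}

For a general $R$, the value after misconduct depends on the state. GNT bound its effect with Lipschitz constants. We replace these by comparison functions. For $W\in C(\X)$, call
\[
W-bv-\beta\,W\circ R\qquad\text{and}\qquad W-g(v)-\beta\,W\circ T_q\quad(q\in[0,1])
\]
the \emph{residuals} of $W$.

\begin{proposition}[Comparison functions]\label{prop:comp}
Let Assumption~\ref{ass:1} hold, and let $Y\subset\X$ be invariant under $R$ and all $T_q$. Suppose the residuals of $\oW$ are non-decreasing on $Y$ and those of $\uW$ are non-increasing on $Y$. Then $\oW-V$ and $V-\uW$ are non-decreasing on $Y$. Moreover, for $x\preceq x'$ in $Y$,
\[
\Delta(x')-\Delta(x)\ge\min_q\,[\Psi_q(x')-\Psi_q(x)],\qquad\Psi_q=bv-g(v)+\beta\,\uW\circ R-\beta\,\oW\circ T_q .
\]
\end{proposition}

\begin{remark}
The proof uses neither convexity of $c$ nor strict monotonicity of $v$. The General Monotonicity proposition of GNT is the case $Y=\X$, $\uW=0$ and $\oW=L_FF+L_MM$, with $L_F,L_M$ their Lipschitz constants for $V$. The inequalities defining those constants make the residuals of $\oW$ non-decreasing. Their conditions (F) and (M) then make $\Psi_q$ non-decreasing in the corresponding coordinate on their box.
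\end{remark}

With linear demand, a better pair of comparison functions gives the exact answer.

\begin{proposition}[The one-half threshold]\label{prop:half}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, with $R=R^{same}$ and $s^{dev}=0$. Suppose $s(q)=q$, $v(F,1)=F$, $\sigma(1)=1$, $\lambda>0$ and $r<1$.
\begin{enumerate}
\item[(i)] If $\beta(1-\lambda)\le1/2$, then $\Delta(\cdot,1)$ is non-decreasing on $[0,1]$ for all $c$ and $\kappa^R$.
\item[(ii)] If $\beta(1-\lambda)>1/2$, there are $c$, $\kappa^R$ and $0<F_1<F_2<1$ such that $\Delta(F_1,1)>0$, $\Delta(F_2,1)<0$ and $\Delta(1,1)>0$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:same}.

\begin{remark}
The threshold does not depend on fees, loot or stake, provided $r<1$. In this setting condition (F) of GNT requires $b>f$ and $\beta(1-\lambda)\le(b-f)/(2b-f)$, a bound below $1/2$. Part (ii) also shows that Proposition~\ref{prop:shape} cannot be extended to $R^{same}$, since the cheating scores can be disconnected even with linear demand. At $F_2$ the agent works hard in order to finance a run of deviations afterwards.
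\end{remark}

\section{Numerical Illustration}
\label{sec:num}

We evaluate Corollary~\ref{cor:cd} at the parameters that GNT use to map monotonicity: $\eta=\zeta=\alpha=1/2$, $\theta=0.7$, $f=0.06$, $\beta=0.9$ and $a=0.03$. Take $\lambda=\rho$ and the box $[1/4,1]^2$, so that $P=1+3\lambda$, $G=1+\lambda$ and $H=1$. Solving the four inequalities gives the following ranges, with cutoffs rounded to four decimals.

\begin{center}
\begin{tabular}{ccll}
\toprule
$\kappa^S$&$r$&Property, for every type&Update rates at which it holds\\
\midrule
$0$&$3/35$&non-decreasing in $F$&all $\lambda\in[0,1)$\\
$0$&$3/35$&non-decreasing in $M$&$\lambda\le0.0163$\\
$0.3$&$51/400$&non-increasing in $F$&$\lambda\le0.0125$\\
$0.3$&$51/400$&non-increasing in $M$&$\lambda\le0.0307$\\
\bottomrule
\end{tabular}
\end{center}

One of the four zero-update predictions holds at every common update rate. Each of the others fails for some type once the rate exceeds roughly one to three percent.

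\section{Conclusion}
\label{sec:conc}

With identity reset, decoupled maturity and a linear opportunity cost, one-period tests settle both the shape of temptation and, on invariant rectangles, its direction for the whole population of types. For demand satisfying \eqref{eq:curv}, the cheating scores form an interval at every update rate. That interval can exclude both the worst and the best scores, so a protocol that checks incentives only at the extremes may miss it.

We have not determined the exact $(F{\downarrow})$ and $(M{\uparrow})$ thresholds for a fixed low restart state. Also open are a shape criterion when maturity depends on the score, and the analogue of Proposition~\ref{prop:half} for strictly concave demand.

\appendix

\section{Symbols}
\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol&Meaning\\
\midrule
$x=(F,M)$; $\lambda,\rho$&Score and maturity; their update rates\\
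$T_q$, $R$, $m$&Honest transition, post-deviation transition, maturity update\\
$v$, $\bar v$&Volume and its maximum\\
$b$, $\varphi$, $r$&Net loot and net fee per unit of volume, and the ratio $\varphi/b$\\
$g$&Fee income net of the opportunity cost of staking\\
$(c,\kappa^R,\xr)$, $K$&Type of the agent and net value of re-entry\\
$\Delta$, $\Delta_\pi$, $\D$&Temptation, temptation against plan $\pi$, deviation region\\
$\psi_q$, $\delta_i$&One-period loss from delay and depreciation rate\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

Throughout the proofs, $\mu=1-\lambda>0$.

\subsection{Proofs of Section~\ref{sec:model}}
\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Let
\[
J_\pi(x)=\sum_{t<\tau}\beta^t[g(v(x_t))-c(q_t)]+\beta^\tau V^{dev}(x_\tau).
\]
Iterating the Bellman equation gives $V^{cont}\ge J_\pi$. Conversely, start at $x$ and use maximizing efforts until the first $\tau\ge1$ with $V(x_\tau)=V^{dev}(x_\tau)$. If $\tau$ is finite, this plan attains $V^{cont}(x)$. Otherwise its truncation at time $n$ falls short by $\beta^n(V-V^{dev})(x_n)$, which tends to zero. So $V^{cont}=\sup_\pi J_\pi$. Subtracting from $V^{dev}=bv+K$ gives \eqref{eq:plan1}, and \eqref{eq:plan2} follows by telescoping.
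\end{proof}

The necessity proofs use agents for whom effort is almost free up to a level $e\in[0,1]$ and very costly beyond it. The costs
\[
c_{e,n}(q)=q^2/n+n\big((q-e)^+\big)^2
\]
satisfy Assumption~\ref{ass:1}.

\begin{lemma}[Test types]\label{lem:test}
(i) If $p$ is continuous and non-decreasing on $[0,1]$, then $\max_q\{p(q)-c_{e,n}(q)\}\to p(e)$.

(ii) If $g(y)\le by$ on $[0,\bar v]$, the temptation of the type $(c_{e,n},0,(1,1))$ converges pointwise to $\psi_e+\beta b\bar v$.
\end{lemma}

\begin{proof}
(i) The maximum is at least $p(e)-1/n$. Comparing a maximizer $q_n$ with $q=0$ gives $n((q_n-e)^+)^2\le p(1)-p(0)$. Hence $\limsup q_n\le e$, and the maximum is at most $p(q_n)\le p(e)+o(1)$.

(ii) Put $K=\beta b\bar v/(1-\beta)$ and $W=bv+K$. The deviation branch of $\mathcal BW$ equals $bv+\beta(b\bar v+K)=W$. The continuation branch is no larger, since $g(v)\le bv$, $c\ge0$ and $W\le b\bar v+K$. So $V=W$, and
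\[
\Delta=bv-g(v)+\beta b\bar v-\max_q\{\beta b\,v\circ T_q-c_{e,n}(q)\}.
\]
Now apply (i).
\end{proof}

\subsection{Proofs of Section~\ref{sec:shape}}
\label{app:shape}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
Because $\sigma=\sigma(M)$ and $\lambda,\rho<1$, each $T_q$ maps an $i$-line into an $i$-line, and is strictly increasing along it.

\emph{(a)$\Rightarrow$(b).} Let $\mathcal S$ be the set of $W\in C(\X)$ that are non-decreasing convex functions of $v$ on every $i$-line. It is a closed convex cone containing $v$ and all constants. Take $W\in\mathcal S$, an $i$-line and an effort $q$. On the image line, $W=\Phi(v)$ with $\Phi$ non-decreasing and convex. On the original line, $v\circ T_q=h(v)$ with $h$ increasing and, by (a), convex. Thus $W\circ T_q=\Phi(h(v))$ is non-decreasing and convex in $v$.

Maxima preserve both properties. Hence $\varphi v+\max_q\{\beta W\circ T_q-c(q)\}$ lies in $\mathcal S$. So does the deviation branch, which is $bv$ plus a constant. Therefore $\mathcal B$ preserves $\mathcal S$, which gives $V\in\mathcal S$ and then $V^{cont}\in\mathcal S$. It follows that $\Delta=bv+K-V^{cont}$ is concave in $v$.

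\emph{(b)$\Rightarrow$(c)$\Rightarrow$(d).} A concave function of a strictly increasing variable is quasi-concave, and $\D$ is an upper level set of $\Delta$.

\emph{(d)$\Rightarrow$(a).} Suppose that $v\circ T_e=h(v)$ is not convex on some $i$-line. Then the line has points $x^{(1)},x^{(2)},x^{(3)}$ with volumes $z_1<z_2<z_3$ such that $h(z_2)$ lies strictly above the chord of $h$ over $[z_1,z_3]$. Let $k>0$ be the slope of that chord, and put $p(z)=kz-h(z)+\bar v$. Then
\[
p(z_1)=p(z_3)>p(z_2)\ge0 .
\]
Fix $\ell$ with $p(z_2)<\ell<p(z_1)$. For $\beta<\min\{1/2,1/k\}$, choose
\[
\theta=1,\quad\kappa^S=0,\quad f=1-\beta k,\quad c=c_{e,n},\quad\kappa^R=\beta\ell,\quad\xr=(1,1).
\]
Zero effort gives $V\ge fv$. No period pays more than its volume, so $V\le v+\beta\bar v/(1-\beta)$. Hence $\|V-v\|_\infty\le C\beta$ with $C=(k+2)\bar v$, for all $n$. Now
\[
\Delta=\beta kv-\beta\ell+\beta V(1,1)-\max_q\{\beta\,V\circ T_q-c_{e,n}(q)\}.
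\]
Replacing $V$ by $v$ changes the right side by at most $2C\beta^2$. By Lemma~\ref{lem:test}(i),
\[
\limsup_{n\to\infty}\big|\Delta(x^{(j)})-\beta\,[p(z_j)-\ell]\big|\le2C\beta^2,\qquad j=1,2,3.
\]
Take $\beta$ small and then $n$ large. The signs of $\Delta$ at the three points are $+,-,+$, which contradicts (d).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:demand}]
Write $y=s(q)$ and $F'=\mu F+\lambda y$. On an $F$-line, the derivative of $v\circ T_q$ with respect to $v$ is a positive constant times $u'(F')/u'(F)$. The logarithmic derivative of this ratio in $F$ is $A(F)-\mu A(F')$. So (a) holds for all $\sigma,s,\lambda,\rho$ exactly when
\begin{equation}\label{eq:A}
\mu A(\mu F+\lambda y)\le A(F)\qquad\text{for all }F\in(0,1),\ y\in[0,1],\ \lambda\in[0,1).
\end{equation}

For $y=0$ we have $\mu=F'/F$, and $F'$ ranges over $(0,F]$. Then \eqref{eq:A} is the first half of \eqref{eq:curv}. For $y=1$ we have $\mu=(1-F')/(1-F)$, and $F'$ ranges over $[F,1)$. This gives the second half.

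Conversely, assume \eqref{eq:curv}. For every $y$ we have $\mu\le F'/F$ and $\mu\le(1-F')/(1-F)$, and $A\ge0$. Use the first bound if $F'\le F$ and the second if $F'\ge F$. In both cases \eqref{eq:A} follows.

For the listed functions, $A$ equals $(1-\eta)/F$, $k/(1+kF)$, $k$ and $2/(k+F)$. Each satisfies \eqref{eq:curv}.

Finally, suppose the rating $y$ is random, with a law weakly continuous in $q$. Then $\mathcal B$ is still a contraction on $C(\X)$. For $W\in\mathcal S$, inequality \eqref{eq:A} puts $(F,M)\mapsto W(\mu F+\lambda y,m(M))$ in $\mathcal S$ for every $y\in[0,1]$. Taking expectations preserves monotonicity and convexity, so the proof of (b)--(d) goes through unchanged.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:band}]
Both actions preserve the line $M=1$, so we omit $M$. From $F=0$, every policy has $F_t\le\lambda t$. By Cauchy--Schwarz,
\[
\sum_t\beta^t\sqrt t\le\Big(\sum_t\beta^t\Big)^{1/2}\Big(\sum_tt\beta^t\Big)^{1/2}=\sqrt{10\cdot90}=30.
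\]
Hence $V(0)\le21\sqrt\lambda$, and a policy that never deviates earns at most $3\sqrt\lambda$. Alternating full effort and deviation earns $(0.63-0.05)\sqrt\lambda/0.19>3\sqrt\lambda$. If $\Delta\le0$ held on the whole line, never deviating would be optimal. So $\Delta>0$ somewhere.

Since $V(0)>0$, we have $V^{dev}(0)=\beta V(0)<V(0)$, and so $\Delta(0)<0$. At $F=1$, $V^{dev}(1)\le0.7+18.9\sqrt\lambda\le0.889$, while zero effort forever earns $0.1/(1-0.9\sqrt{1-\lambda})>0.99$. So $\Delta(1)<0$. The claim follows from Corollary~\ref{cor:demand} and the continuity of $\Delta$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:mono}}
\label{app:mono}

\begin{proof}[Proof of Proposition~\ref{prop:onestep}]
Under a common plan, ordered initial states in $Y$ generate ordered trajectories in $Y$. By \eqref{eq:plan2}, every $\Delta_\pi$ inherits the monotonicity of the functions $\psi_q$, and so does the infimum $\Delta$. Conversely, by Lemma~\ref{lem:test}(ii), each $\psi_e$ is, up to a constant, a pointwise limit of temptation functions.
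\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Suppose first that $r>1$. Since $V$ is non-decreasing,
\[
\Delta=(b-\varphi)v+K-\max_q\{\beta V\circ T_q-c(q)\}
\]
is strictly decreasing in each coordinate on $\X_+$. Also $\delta_i<1<r$. In the two decreasing rows the property and the condition both hold, and in the other two both fail. From now on let $r\le1$.

\emph{Necessity.} By Lemma~\ref{lem:test}(ii), $\psi_e$ has the stated monotonicity on $Y$. The condition follows from
\begin{equation}\label{eq:dpsi}
\partial_i\psi_e(x)=b\,\partial_iv(x)\,[\delta_i(x,e)-r].
\end{equation}

\emph{Sufficiency.} Fix $x\in Y$ and a plan $\pi$. The trajectory stays in $\X_+$. Differentiating \eqref{eq:plan1} with respect to the initial state gives
\begin{equation}\label{eq:dplan}
\partial_i\Delta_\pi(x)=b\,\partial_iv(x)-\varphi\sum_{t<\tau}\beta^t\,\partial_i[v(x_t)]-b\beta^\tau\,\partial_i[v(x_\tau)],
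\end{equation}
where
\[
\partial_F[v(x_t)]=\mu^t\,(\partial_Fv)(F_t,M_t),\qquad\partial_M[v(x_t)]=(\partial_Mv)(F_t,M_t)\prod_{k<t}m'(M_k).
\]
The maturities do not depend on the efforts, and $F_t$ is non-decreasing in each effort. Since $\partial^2_{FF}v\le0$, the first expression is largest when all efforts are $0$ and smallest when all are $1$. Since $\partial^2_{FM}v\ge0$, the reverse holds for the second. Replacing all efforts by the value $e$ in the table therefore weakly lowers \eqref{eq:dplan} in the increasing rows and weakly raises it in the decreasing rows. It suffices to find the sign of \eqref{eq:dplan} at constant effort $e$.

At that effort the trajectory stays in $Y$. The Jacobian of $T_e$ is diagonal, so the chain rule gives
\[
\beta^t\,\partial_i[v(x_t)]=\Gamma_t\,\partial_iv(x),\qquad\Gamma_t=\prod_{k<t}\big(1-\delta_i(x_k,e)\big)>0 .
\]
Using $\Gamma_t-\Gamma_{t+1}=\Gamma_t\,\delta_i(x_t,e)$, we obtain
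\[
\frac{\partial_i\Delta_\pi(x)}{b\,\partial_iv(x)}=1-\Gamma_\tau-r\sum_{t<\tau}\Gamma_t=\sum_{t<\tau}\Gamma_t\,[\delta_i(x_t,e)-r].
\]
Under the condition in the table, every term has the required sign. So each $\Delta_\pi$ has the stated monotonicity on $Y$, and hence so does $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cd}]
Put $y=M^{\alpha-1}\ge1$ and $\chi(y)=(1-\rho+\rho y)^{\zeta-1}(1-\rho+\alpha\rho y)$. For any effort $e$,
\begin{align*}
1-\delta_F(x,e)&=\beta\mu\,\big(\mu+\lambda s(e)/F\big)^{\eta-1}(1-\rho+\rho y)^\zeta,\\
1-\delta_M(x,e)&=\beta\,\big(\mu+\lambda s(e)/F\big)^{\eta}\,\chi(y).
\end{align*}
The derivative of $\log\chi$ has the sign of $\rho\,[(1-\rho)(\alpha+\zeta-1)+\alpha\zeta\rho y]$. Thus $\chi$ is non-decreasing in $y$, and strictly increasing if $\rho>0$. The slope of $v\circ T_e$ with respect to $v$ on an $M$-line is $(1-\delta_M)/\beta$. It is therefore strictly decreasing in $M$ when $\rho>0$ and $\alpha<1$.

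On the box, $\delta_F(\cdot,0)$ is smallest at $M=\bar M$, and $\delta_F(\cdot,1)$ is largest at $(\bar F,1)$. Likewise $\delta_M(\cdot,1)$ is smallest at $(\bar F,\bar M)$, and $\delta_M(\cdot,0)$ is largest at $M=1$. These four values are the stated bounds, so Proposition~\ref{prop:mono} gives necessity. For sufficiency, the box is invariant under $T_1$. The rates $\delta_i(\cdot,0)$ do not depend on $F$, so in the rows with $e=0$ we may use the $T_0$-invariant strip $(0,1]\times[\bar M,1]$.

\emph{A fixed restart state.} Fix $\xr$. For a given $\kappa^R$, let $V_0$ and $\Delta_0$ refer to the problem in which only $q=0$ is allowed. Put $\omega(q)=\|V_0\circ T_q-V_0\circ T_0\|_\infty$, which is bounded and tends to $0$ as $q\to0$. For the cost $c_{0,n}$,
\[
(1-\beta)\|V-V_0\|_\infty\le\|\mathcal BV_0-V_0\|_\infty\le\sup_q\{\omega(q)-nq^2\}\longrightarrow0 .
\]
The same bound applies to each branch of $\mathcal BV_0$, so $\Delta\to\Delta_0$ uniformly. It is thus enough to show that $\Delta_0$ violates monotonicity strictly.

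Suppose $(F{\uparrow})$ fails. Let $S\in C(\X)$ solve $S=\max\{bv,\ \varphi v+\beta S\circ T_0\}$. Value iteration shows that $S(F,M)=F^\eta S(1,M)$. With $\kappa^R=\beta S(\xr)\ge0$ we have $V_0=S$ and $K=0$. Therefore $\Delta_0(F,\bar M)=F^\eta\Delta_0(1,\bar M)$. Since $S\ge bv$,
\[
\Delta_0(1,\bar M)\le\psi_0(1,\bar M)=b\bar M^\zeta\,(1-r-\beta\mu^\eta G^\zeta)<0 .
\]
So $\Delta_0(\cdot,\bar M)$ is strictly decreasing.

Suppose $(M{\downarrow})$ fails, and take any $\kappa^R$. By continuity, $r<\delta_M(\cdot,0)$ on a strip $(0,1]\times[\hat M,1]$ with $\bar M\le\hat M<1$. This strip is $T_0$-invariant, and $\partial_M\psi_0>0$ on it by \eqref{eq:dpsi}. Lemma~\ref{lem:plan} holds for $\Delta_0$ with zero-effort plans, by the same proof. Hence
\[
\Delta_0(1,1)-\Delta_0(1,\hat M)\ge\psi_0(1,1)-\psi_0(1,\hat M)>0 .\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:small}}
\label{app:small}

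\begin{proof}[Proof of Proposition~\ref{prop:small}]
We may take $x\ne x'$. Run the same efforts from both states and put $D_t=v(x_t')-v(x_t)$. Then $D_t\ge0$ and $D_0>0$. For $\varepsilon\le1/2$, let $\omega_t(\varepsilon)$ be the supremum of $|D_t/D_0-1|$ over all such pairs, all effort sequences and all $\lambda,\rho\le\varepsilon$. It does not depend on the type. We claim that, for a constant $C$,
\begin{equation}\label{eq:claim}
\omega_t(\varepsilon)\le C(1+t),\qquad\text{and}\qquad\lim_{\varepsilon\to0}\omega_t(\varepsilon)=0\ \text{ for each }t.
\end{equation}
Let $\ell=\min\{\bar F,\bar M\}/2$ and $Q=[\ell,1]^2$. Let $\nu>0$ be the minimum over $Q$ of the two partial derivatives of $v$.

\emph{Pairs with $x\notin Q$.} One coordinate of $x$ is below $\ell$, and both coordinates of $x'$ are at least $2\ell$. Hence $D_0\ge\nu\ell$. Each coordinate moves by at most $t\varepsilon$ in $t$ periods. Both parts of \eqref{eq:claim} follow for these pairs, because $v$ is bounded and uniformly continuous.

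\emph{Pairs with $x\in Q$.} Let $v_t(z)$ be the volume at time $t$ from initial state $z$ under the given efforts. Integrating along the segment from $x$ to $x'$ gives $D_0\ge\nu\|x'-x\|_1$ and
\[
|D_t/D_0-1|\le\nu^{-1}\max_i\,\sup_Q|\partial_iv_t-\partial_iv| .
\]
Up to time $t$, trajectories from $Q$ stay in the compact set $[2^{-t}\ell,1]^2\subset\X_+$. There the Jacobian of $T_q$ tends to the identity as $\varepsilon\to0$, uniformly in the state and in $q$, and $\nabla v$ is uniformly continuous. Since states move by at most $t\varepsilon$, the limit in \eqref{eq:claim} follows.

For the bound, a non-negative, non-decreasing concave function $p$ on $[0,1]$ satisfies $0\le yp'(y)\le p(y)$. So $v$ and both components of $T_q$ have elasticities in $[0,1]$ in each variable. By induction, the elasticities of $F_t$ in $F$ and of $M_t$ in $M$ are at most $1$, and that of $M_t$ in $F$ is at most $t$. Also $F_t$ does not depend on $M$. Hence $0\le\partial_iv_t\le(1+t)\bar v/\ell$ on $Q$, which completes the proof of \eqref{eq:claim}.

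By dominated convergence we can fix $\varepsilon$ with $(b+f)\sum_t\beta^t\omega_t(\varepsilon)\le\xi/2$. The increment $g(v(x_t'))-g(v(x_t))$ lies between $\underline gD_t$ and $\overline gD_t$, and $0\le\underline g\le\overline g\le f$. Put $N=\sum_{t<\tau}\beta^t\ge1$, so that $1-\beta^\tau=(1-\beta)N$. For every plan, \eqref{eq:plan1} gives
\[
N\,[b(1-\beta)-\overline g]-\frac\xi2\ \le\ \frac{\Delta_\pi(x')-\Delta_\pi(x)}{D_0}\ \le\ N\,[b(1-\beta)-\underline g]+\frac\xi2 .
\]
Under the first hypothesis the left side is at least $\xi/2$. Under the second, the right side is at most $-\xi/2$. These bounds do not depend on $\pi$, so they pass to the infimum.
\end{proof}

\subsection{Proofs of Section~\ref{sec:same}}
\label{app:same}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
The set of $W\in C(\X)$ with $\oW-W$ non-decreasing on $Y$ is closed and contains $\oW$. For such a $W$, the function $\oW-\mathcal BW$ is the pointwise minimum of
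\[
[\oW-bv-\beta\oW\circ R]+\beta(\oW-W)\circ R+\kappa^R
\]
and of the functions
\[
[\oW-g(v)-\beta\oW\circ T_q]+\beta(\oW-W)\circ T_q+c(q),\qquad q\in[0,1].
\]
All of these are non-decreasing on $Y$. So $\mathcal B$ preserves the set, and $\oW-V$ is non-decreasing on $Y$. In the same way, if $W-\uW$ is non-decreasing on $Y$, then $\mathcal BW-\uW$ is a maximum of non-decreasing functions. Hence $V-\uW$ is non-decreasing on $Y$. Finally,
\[
\Delta=\min_q\big\{\Psi_q+\beta(V-\uW)\circ R+\beta(\oW-V)\circ T_q+c(q)\big\}-\kappa^R .
\]
Every term other than $\Psi_q$ is non-decreasing on $Y$, which gives the inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
The line $Y=[0,1]\times\{1\}$ is invariant, and we omit $M$. Put $\gamma=\beta\mu$, $d=b-\varphi>0$ and $\Lambda=d/(1-\gamma)$.

(i) Take $\oW=bF/(1-\gamma)$ and $\uW=\varphi F/(1-\gamma)$. The residuals of $\oW$ have slopes $0$ and $d$, and those of $\uW$ have slopes $-d$ and $0$. Each $\Psi_q$ has slope $d-\gamma\Lambda=(1-2\gamma)\Lambda$. This is non-negative when $\gamma\le1/2$, and Proposition~\ref{prop:comp} applies.

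(ii) Now $\gamma\Lambda>d$. Fix $\kappa>0$ so small that
\begin{equation}\label{eq:kappa}
\kappa<d\min\{\mu,1-\beta\},\qquad\gamma\Big(\Lambda-\frac{\kappa}{\lambda(1-\beta)}\Big)>d .
\end{equation}
Set $F_1=\kappa/d$ and $F_2=F_1/\mu<1$. We first use a linear effort cost and then perturb it.

\emph{Step 1: a reduced equation.} Let $\kappa^R=\kappa$ and $c(q)=[p+\beta\varphi\lambda/(1-\gamma)]\,q$ with $p\ge0$. Then $E=V-\uW$ solves
\begin{equation}\label{eq:E}
E(F)=\max\Big\{dF-\kappa+\beta E(\mu F),\ \max_q\,[\beta E(\mu F+\lambda q)-pq]\Big\},
\end{equation}
and $\Delta$ is the first entry minus the second. By Proposition~\ref{prop:comp}, whose proof allows this cost, $E$ is non-decreasing and $\Lambda$-Lipschitz. Value iteration shows that $E$ is convex and that $0\le E\le d/(1-\beta)$. By convexity, the inner maximum is attained at $q=0$ or $q=1$. Deviating forever gives
\begin{equation}\label{eq:Elow}
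E(F)\ge\Lambda F-\frac{\kappa}{1-\beta}.
\end{equation}

\emph{Step 2: the choice of $p$.} By the contraction property, $E$ depends continuously on $p$, and it is bounded uniformly in $p$. The intermediate value theorem gives $p\ge0$ with
\[
p=\beta E(\mu F_1+\lambda).
\]
At $F_1$, equation \eqref{eq:E} then reads $E(F_1)=\max\{\beta E(\mu F_1),0\}\le\beta E(F_1)$. Hence $E=0$ on $[0,F_1]$.

\emph{Step 3: the signs at $F_2$ and $1$.} Since $E$ is convex and $E(0)=0$, its slopes on $[\lambda,1]$ are at least $E(\lambda)/\lambda$. Use $E(\mu F_2)=0$ and compare deviation with $q=1$:
\[
\Delta(F_2)\le d(F_2-F_1)-\beta\big[E(\mu F_2+\lambda)-E(\mu F_1+\lambda)\big]\le(F_2-F_1)\Big[d-\gamma\frac{E(\lambda)}\lambda\Big]<0 .
\]
The last inequality follows from \eqref{eq:kappa} and \eqref{eq:Elow}. At $F=1$ we have $\beta[E(1)-E(\mu)]\le\beta\lambda\Lambda$ and $p\ge\beta E(\lambda)\ge\beta\lambda\Lambda-\beta\kappa/(1-\beta)$. Therefore
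\[
\Delta(1)=d-\kappa-\max\big\{0,\ \beta[E(1)-E(\mu)]-p\big\}\ge d-\frac\kappa{1-\beta}>0 .
\]

\emph{Step 4: perturbation.} For small $\varepsilon>0$, add $\varepsilon(q+q^2)$ to the effort cost and take $\kappa^R=\kappa-(1-\beta)\varepsilon>0$. These costs satisfy Assumption~\ref{ass:1}. The new temptation converges uniformly to the old one as $\varepsilon\to0$, so the signs at $F_2$ and $1$ persist. By value iteration, the new function $\tilde E$ is convex and $0\le\tilde E\le E+\varepsilon$. Hence
\[
\beta\big[\tilde E(\mu F_1+\lambda q)-\tilde E(\mu F_1)\big]\le q\,\beta\tilde E(\mu F_1+\lambda)\le(p+\varepsilon)\,q .
\]
The right side is at most the new net cost $pq+\varepsilon(q+q^2)$. So $q=0$ is a best honest action at $F_1$, and $\Delta(F_1)=dF_1-\kappa^R=(1-\beta)\varepsilon>0$.
\end{proof}

\end{document}
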